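# The Number of Buckets Needed to Decide Exchangeability of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted inference merges factors that agree up to a rearrangement of their arguments. Current methods search for this rearrangement bucket by bucket, where a bucket collects the assignments with the same histogram of values. We ask for the least $k$ such that two factors are exchangeable whenever any $k$ buckets admit a common rearrangement. We determine this number for all factors with $n\ge 12$ arguments over a common range of size $r$. It is $n-\lceil n/r\rceil+1$ for $r\ge3$ and $\lfloor n/2\rfloor+\lfloor n/6\rfloor+1$ for $r=2$. The extra Boolean term comes from the exceptional action of $S_5$ on six points. Along the way, we prove that independent generating sets of a transitive group of degree $d$, other than $A_d$ and $S_d$, have at most $d/2+1$ elements.

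## 1 Introduction

A factor graph represents a probability distribution as a product of functions, called factors. Lifted inference saves work by treating groups of identical factors at once. Since one function can be tabulated under many orders of its arguments, forming these groups requires a test for *exchangeability*, that is, equality up to a rearrangement of the arguments. A rearrangement never changes how often each value occurs in an assignment. The table of a factor therefore falls into *buckets*, and each bucket imposes its own constraint on the rearrangement. In this paper, we determine how many of these constraints may have to be combined before a conflict appears.

Lifted inference goes back to Poole (2003), and colour passing constructs the lifted model (Kersting, Ahmadi, and Natarajan 2009). Luttermann et al. (2024) compare single buckets to discard pairs of factors early. The DEFT algorithm of Luttermann, Machemer, and Gehrke (2024) intersects the rearrangements permitted by several buckets, five in its implementation, and verifies the survivors on the full tables. Luks (1999) decides the Boolean problem in time polynomial in the table size. These works do not say how many buckets suffice.

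The closest notion in group theory is the *Helly dimension* of a group, the largest size of a minimal family of cosets with empty intersection (Domokos 2007). Domokos and Szabó (2011) compute it for abelian groups. A theorem of Whiston (2000) implies that the Helly dimension of $S_n$ is at most $n$, so $n$ buckets always suffice. To our knowledge, no better bound follows from the literature. For Boolean factors it says nothing, as they have only $n-1$ buckets with more than one row.

We give the exact number for every range size and every $n\ge12$. The lower bounds are explicit pairs of factors. The upper bound rests on the fact that no bucket can detect the parity of a permutation of more than $r$ freely permuted arguments. Its proof needs the bound $d/2+1$ on independent generating sets of transitive groups, which Cameron et al. (2016) prove for string C-groups and which we prove in general. Through the cited results on permutation groups, the upper bound depends on the classification of finite simple groups.

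Section 2 fixes the notation. Section 3 states the result and proves the lower bounds, and Section 4 proves the upper bound. The appendices prove the bound on transitive groups.

## 2 Background

A *factor* with $n$ arguments over a range $\mathcal V$ of size $r\ge2$ is a function $\phi\colon\mathcal V^n\to\mathbb R_{>0}$. Its values are called *potentials*. A permutation $\pi\in S_n$ acts on an assignment $x\in\mathcal V^n$ by $(\pi x)_{\pi(i)}=x_i$.

**Definition 1 (Exchangeable Factors).** Two factors $\phi_1,\phi_2$ are *exchangeable* if some $\pi\in S_n$ satisfies $\phi_2(\pi x)=\phi_1(x)$ for all $x$.

**Definition 2 (Bucket).** A *bucket* is the set of all assignments with a given histogram of values. It is *trivial* if it has one element. For a bucket $b$, let
$$C_b=\{\pi\in S_n:\phi_2(\pi x)=\phi_1(x)\text{ for all }x\in b\}.$$

The set $C_b$ is empty or a left coset of the group $G_b$ of permutations that preserve $\phi_1$ on $b$. The factors are exchangeable exactly if all $C_b$ have a common element. DEFT stores a position-wise relaxation of $C_b$, whereas we use the exact sets.

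**Definition 3 (Consistency).** Two factors are *$k$-consistent* if any $k$ or fewer of the sets $C_b$ have a common element. We write $h(n,r)$ for the least $k$ such that $k$-consistent factors are always exchangeable.

**Example 1.** Let $n=3$ and $\mathcal V=\{0,1\}$. On assignments with a single one, let $\phi_1=\phi_2=1+x_1$. On assignments with two ones, let $\phi_1=1+x_1$ and $\phi_2=1+x_2$. Let both factors be $1$ elsewhere. The first bucket demands $\pi(1)=1$ and the second demands $\pi(1)=2$. Thus the factors are 1-consistent but not 2-consistent.

We write $X^\Delta$ for the group that $X$ induces on an invariant set $\Delta$. A permutation group on $\Delta$ is a *giant* if it contains $\operatorname{Alt}(\Delta)$. Inside a larger group, $\operatorname{Alt}(\Delta)$ and $\operatorname{Sym}(\Delta)$ are understood to fix everything outside $\Delta$.

## 3 Deciding Exchangeability Using Few Buckets

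**Theorem 1.** *For all $n\ge12$,*
$$h(n,r)=\begin{cases}\lfloor n/2\rfloor+\lfloor n/6\rfloor+1&\text{if }r=2,\\ n-\lceil n/r\rceil+1&\text{if }r\ge3.\end{cases}$$

**Example 2.** Factors with twelve arguments over four values have 455 buckets. If two of them are not exchangeable, then ten buckets prove it. For twelve Boolean arguments, nine of the thirteen buckets may be needed. In particular, the verification on the full tables in DEFT could not be replaced by checking all sets of five buckets.

We first construct factors that require this many buckets. One bucket demands an odd rearrangement, while the others jointly allow only the identity. Domokos and Szabó (2011) use the same pattern for abelian groups.

**Proposition 1.** *For $n\ge12$, $h(n,r)$ is at least the value in Theorem 1.*

*Proof.* Let $Y\le S_n$, let $\chi\colon Y\to\{\pm1\}$ be a homomorphism, and let $x^*$ be an assignment whose stabiliser in $Y$ lies in $\ker\chi$. Let $b_0$ be the bucket of $x^*$. Put $\phi_1(yx^*)=2$ if $\chi(y)=1$ and $\phi_2(yx^*)=2$ if $\chi(y)=-1$, and let all other potentials on $b_0$ be $1$. Then $C_{b_0}$ contains every $y$ with $\chi(y)=-1$, but not the identity.

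On all other buckets, let $\phi_1=\phi_2$, so that $C_b=G_b$. We make the factors constant on these buckets, except on $m$ chosen ones $b_1,\dots,b_m$. Suppose that

1. $G_{b_1}\cap\dots\cap G_{b_m}=1$, and
2. for each $i$, some $y_i\in Y$ with $\chi(y_i)=-1$ lies in $G_{b_j}$ for all $j\in\{1,\dots,m\}\setminus\{i\}$.

Then the factors are $m$-consistent and not exchangeable, so $h(n,r)\ge m+1$.

We say that a bucket *records* certain functions of $x$ if its potential encodes their values injectively. If a non-trivial bucket $b$ records the histogram of $x$ on a set $A$ of positions, then $G_b$ preserves $A$. Otherwise some $A'\ne A$ of the same size has the same histogram as $A$ for all $x\in b$. Choose $u\in A\setminus A'$, $v\in A'\setminus A$, and $x\in b$ with $x_u\ne x_v$. Swapping these two entries makes the histograms differ, a contradiction.

We partition the positions into cells and let every $b_i$ record the histograms of all cells.

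*The case $r\ge3$.* Use $\lceil n/r\rceil$ cells of size at most $r$ and choose a root in each. Let $Y$ be the product of the symmetric groups of the cells, let $\chi$ be the sign, and let $x^*$ be injective on each cell. For each of the $m=n-\lceil n/r\rceil$ non-roots $i$, let a separate non-trivial bucket $b_i\ne b_0$ also record $x_i$. There are at least $3(n-1)$ non-trivial buckets, which is enough. Condition 1 holds, and for $y_i$ we take the transposition of $i$ and its root.

*The case $r=2$.* Write $n=6q+2p+\varepsilon$ with $0\le p\le2$ and $0\le\varepsilon\le1$. Use $q$ cells of size six, $p$ of size two, and $\varepsilon$ of size one.

Partition the complete graph on each six-cell into perfect matchings $E_1,\dots,E_5$. It is classical that the stabiliser of this partition is $\mathrm{PGL}_2(5)$, acting sharply 3-transitively on the six points and faithfully as $S_5$ on the matchings. The stabiliser of the triple $\{0,1,\infty\}$ is generated by $z\mapsto1/z$ and $z\mapsto1-z$. Their determinant $-1$ is a square modulo 5, so the stabiliser of every triple lies in $\mathrm{PSL}_2(5)\cong A_5$.

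Let $Y\cong S_5^q\times S_2^p$ act on the cells in this way, and let $\chi$ be the product of the signs. Let $x^*$ have three ones in each six-cell, a single one in each two-cell, and no other ones. Its stabiliser lies in $\ker\chi$.

Put $m=4q+p=\lfloor n/2\rfloor+\lfloor n/6\rfloor$. Apart from $b_0$, there are $n-4\ge m$ buckets with between $2$ and $n-2$ ones. We use them as follows.

- For each two-cell, one bucket records the first entry of the cell. Here $y_i$ swaps the two positions.
- For each six-cell and each $j\le4$, one bucket records whether the ones in this cell form an edge of $E_j$. If the bucket has more than $n-4$ ones, we use the zeros instead. Every pair in the cell occurs in this way, so $G_{b_i}$ preserves $E_j$. Here $y_i$ acts only on this cell and transposes $E_j$ and $E_5$.

Condition 2 is immediate. A permutation of a six-cell that preserves $E_1,\dots,E_4$ also preserves $E_5$ and is the identity, which gives condition 1. ∎

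## 4 Bounding the Number of Buckets

Fix $r\ge2$ and put
$$F_2(n)=\tfrac43\lfloor n/2\rfloor,\qquad F(n)=\begin{cases}F_2(n)&\text{if }r=2,\\(1-1/r)\,n&\text{if }r\ge3.\end{cases}$$
Then $F(n)+F(n')\le F(n+n')$ and $F(n)\ge F_2(n)\ge\frac23(n-1)$. The value in Theorem 1 is $\lfloor F(n)\rfloor+1$.

### 4.1 Properties of the Groups of Buckets

For the induction, we work in $W\times\operatorname{Sym}(\Omega)$, where $W$ is an arbitrary finite group. A 3-cycle always has trivial $W$-coordinate. The 3-cycles in a subgroup $X$ generate a product of groups $\operatorname{Alt}(\Gamma)$ over disjoint sets $\Gamma$ of size at least three. We call these sets the *components* of $X$. They are permuted by $X$.

**Definition 4 (Tame Group).** A component is *large* if it has more than $r$ points. The group $X$ is *tame* if it contains $\operatorname{Sym}(\Gamma)$ for each of its large components $\Gamma$.

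Intersections of tame groups are tame. The next observation is the familiar reason why large alternating groups are not invariance groups of functions (Clote and Kranakis 1991; Horváth et al. 2015). It is the only property of buckets that we use.

**Proposition 2.** *Every group $G_b$ is tame.*

*Proof.* If $|\Gamma|>r$, every assignment has two equal entries in $\Gamma$. Hence its orbits under $\operatorname{Alt}(\Gamma)$ and $\operatorname{Sym}(\Gamma)$ coincide. ∎

**Lemma 1.** *Let $X^+=X\prod_\Gamma\operatorname{Sym}(\Gamma)$, where $\Gamma$ runs over the large components of $X$. Then $X^+$ has the same 3-cycles and orbits as $X$, and it is the least tame group containing $X$.*

*Proof.* Only the claim on 3-cycles needs proof. Let $c\in X^+$ be a 3-cycle. It permutes the large components of $X$, and it moves too few points to send one to another. So its support lies inside one of them, and then $c\in X$, or it avoids all of them. In the latter case, $cy\in X$ for some $y\in\prod\operatorname{Sym}(\Gamma)$. As $(cy)^2=c^2y^2$ and $y^2\in X$, we get $c\in X$. ∎

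### 4.2 Independent Families

**Definition 5 (Independent Family).** Subgroups $L_1,\dots,L_s$ are *independent* if none lies in the group generated by the others. They *$K$-generate* a group $P$ if $K\le P$ normalises each $L_j$ and $P=\langle K,L_1,\dots,L_s\rangle$. We write

- $\mu(P)$ for the largest size of an independent family in $P$,
- $\sigma(P)$ for the largest size of one that $K$-generates $P$ for some $K$, and
- $\beta(P)$ for the largest size of one that consists of normal subgroups.

Picking from each $L_j$ an element outside the group generated by the others shows that $\mu(P)$ is also the largest size of an independent set of elements. Every independent generating set has at most $\sigma(P)\le\mu(P)$ elements.

**Proposition 3 (Whiston 2000).** *An independent subset of $S_d$ has at most $d-1$ elements, with equality only if it generates $S_d$. Thus $\mu(X)\le d-2$ for all $X<S_d$.*

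The next lemma adapts a device of Whiston.

**Lemma 2.** *Let $P=N_0\ge\dots\ge N_t=1$ be normal subgroups of $P$, and let an independent family of size $s$ $K$-generate $P$. Then $s=s_1+\dots+s_t$, where $N_{i-1}/N_i$ contains an independent family of size $s_i$ that $K_i$-generates $P/N_i$ for some $K_i$. The first family is the image of a subfamily of the given one, and every later $K_i$ contains the image of this subfamily.*

*Proof.* Choose a minimal subfamily such that the group $J$ it generates satisfies $L_j\le JN_1$ for all $j$. Its image in $P/N_1$ is independent. Replace each remaining $L_j$ by $L_j'=\langle J,L_j\rangle\cap N_1$. Then $\langle J,L_j\rangle=JL'_j$, so the $L_j'$ are independent and $KJ$-generate $P$. Repeat with $N_2$, and so on. ∎

We call $s_i$ the *contribution* of the layer $N_{i-1}/N_i$. In an abelian layer, the members of the family are $P$-submodules. The lemma also gives $\mu(P)\le\mu(N)+\mu(P/N)$ for $N\trianglelefteq P$.

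**Theorem 2.** *If $P$ is transitive of degree $d$ and not a giant, then $\sigma(P)\le d/2+1$.*

The proof is in Appendix A. The bound is attained by $S_2\wr S_{d/2}$ for odd $d/2\ge3$ (Cameron et al. 2016). We now pass to several orbits.

**Lemma 3.** *If no large component of $G\le W\times\operatorname{Sym}(\Omega)$ is an orbit of $G$, then $\sigma(G)\le\mu(W)+F(|\Omega|)$.*

*Proof.* Call an orbit $\Delta$ *cheap* if $|\Delta|\le r$ or $G^\Delta$ is not a giant. By assumption, $\operatorname{Alt}(\Delta)\not\le G$ for all other orbits.

We apply Lemma 2 to the successive kernels on $W$, on the cheap orbits, on the other orbits of size at least five, and on the remaining orbits, taking one orbit at a time. The first layer contributes at most $\mu(W)$. The layer of an orbit $\Delta$ embeds in $G^\Delta$ and contributes at most $\sigma(G^\Delta)$. As $F$ is superadditive, it suffices to split the orbits into classes such that a class with $u$ points contributes at most $F(u)$.

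*Cheap orbits.* An orbit of size $d\le r$ contributes at most $d-1\le F(d)$. A non-giant of degree four or five contributes at most $2\le F_2(d)$, as it is a proper subgroup of $S_4$ or lies in $\mathbb Z_5\rtimes\mathbb Z_4$. For $d\ge6$, Theorem 2 gives $\lfloor d/2\rfloor+1\le F_2(d)$.

*Other orbits of size $d\ge5$.* Let $N$ be the kernel on $W$ and the cheap orbits. If $N^\Delta=1$, then $\Delta$ contributes nothing, so let $N^\Delta$ be a giant. The kernel of $N$ on any other orbit induces the trivial group or a giant on $\Delta$. If it were always a giant, the iterated commutator of these kernels would show $\operatorname{Alt}(\Delta)\le N$.

So $N^\Delta$ is a quotient of $N^{\Delta'}$ for some other non-cheap orbit $\Delta'$. This forces $|\Delta'|=d$ and equal kernels. A class of orbits with equal kernels thus has at least $2d$ points. Only its first orbit contributes, and it contributes at most $d-1\le F_2(2d)$.

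*Other orbits of size three or four.* Let $N'$ be the kernel on everything else. By Proposition 3, $\Delta$ contributes at most $|\Delta|-2\le F_2(|\Delta|)$ unless its layer is $\operatorname{Sym}(\Delta)$. In this exceptional case it contributes at most $|\Delta|-1$, and the sign character of $N'$ on $\Delta$ differs from those on all earlier orbits.

We claim that this character recurs on a later orbit $\Delta'$. Factor out the normal Klein four-groups, so that $N'$ maps into a power of $S_3$. The Sylow 3-subgroup of the image projects non-trivially to the coordinate $\Delta$. It is the sum of its intersections with the eigenspaces of the sign characters. If the character of $\Delta$ occurred only once, this subgroup would contain that coordinate. Lifting and squaring would give a 3-cycle of $N'$ inside $\Delta$, and hence $\operatorname{Alt}(\Delta)\le G$. This proves the claim.

Pair each exceptional $\Delta$ with such a $\Delta'$, which is not exceptional. The pairs are disjoint, and a pair with $u\in\{6,7,8\}$ points contributes at most $u-3\le F_2(u)$. ∎

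### 4.3 Minimal Conflicts

**Definition 6 (Critical Family).** Left cosets $C_0,\dots,C_m$ with $m\ge1$ form a *critical family* if they have no common element, but for each $i$ there is a *witness* $g_i\in\bigcap_{j\ne i}C_j$.

**Theorem 3.** *Every critical family $C_0,\dots,C_m$ of cosets of tame subgroups of $W\times\operatorname{Sym}(\Omega)$, where $|\Omega|=n$, satisfies*
$$m\le\max\{\mu(W)+F(n),\ n/2+2\}.$$

*Proof.* We use induction on $n$, for all $W$ at once.

**Step 1: Normalisation.** Among all such families with $m+1$ members, choose one that lies in a tame group $H$ of least order, and fix witnesses. We may use the following rule.

> **Replacement.** If a coset $C'$ of a proper tame subgroup of $H$ contains all $g_j$ with $j\ne i$, then the family stays critical, with the same witnesses, when $C_i$ is replaced by $C'$.

Indeed, a common element $g$ of the new family would be another witness for $i$ in the old one. The cosets $g^{-1}(C_j\cap C')$ would then form a critical family in a smaller tame group.

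So we may assume that each $C_i$ is a coset of a group $M_i$ that is maximal among the proper tame subgroups of $H$.

The elements $g_0^{-1}g_j$, $j\ge1$, are independent, because $M_j$ contains all of them except the $j$-th. They generate a group $G$, and $G^+=H$ by minimality. If no large component of $H$ is an orbit, Lemmas 1 and 3 give $m\le\mu(W)+F(n)$. This also covers the base of the induction.

From now on, let $\Delta$ be a large component of $H$ that is an orbit, and let $d=|\Delta|$. Then $H=\operatorname{Sym}(\Delta)\times H^\circ$, where $H^\circ$ is the tame subgroup fixing $\Delta$ pointwise. Each index $i$ has one of three types.

- It is *free* if $\operatorname{Sym}(\Delta)\le M_i$.
- It is *local* if $M_i^\Delta$ is not a giant. Then $(M_i^\Delta)^+\times H^\circ$ is tame and proper, so $M_i=M_i^\Delta\times H^\circ$.
- Otherwise it is a *link*.

**Step 2: There is no link.** Free cosets constrain only the $H^\circ$-coordinate, and local cosets only the $\operatorname{Sym}(\Delta)$-coordinate. If both types occurred, the coordinates of two witnesses would combine to a common element. If all indices were free, the family would project to a critical family in the smaller group $H^\circ$. So all indices are local.

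Let $P_i\le M_i^\Delta$ be generated by the elements $(g_l^{-1}g_j)^\Delta$ with $j,l\ne i$. Fixing $l$ gives $m-1$ independent generators of $P_i$, as in Step 1. If some $P_i$ is transitive, Theorem 2 yields $m\le d/2+2$.

Otherwise each $P_i$ preserves a non-empty proper subset $A_i\subset\Delta$, and all $g_j$ with $j\ne i$ map $A_i$ to the same set $B_i$. Replace each $C_i$ in turn by $\{\pi\in H:\pi A_i=B_i\}$. For $\epsilon\in\{0,1\}^{m+1}$, count the points of $\Delta$ with membership pattern $\epsilon$ in $A_0,\dots,A_m$, and subtract the corresponding count for $B_0,\dots,B_m$. Call the result $D(\epsilon)$.

The witness $g_i$ shows that flipping coordinate $i$ negates $D$. Moreover $D\ne0$, as the family has no common element. So $D$ is positive on $2^m$ patterns, and $m\le\log_2d\le n/2+2$.

**Step 3: The structure of a link.** Let $i$ be a link and $M=M_i$. For a set $\Gamma$, let $V_\Gamma$ be the normal Klein four-group of $\operatorname{Sym}(\Gamma)$ if $|\Gamma|=4$, and the trivial group otherwise.

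The group $M\cap\operatorname{Sym}(\Delta)$ is normalised by $\operatorname{Alt}(\Delta)$ and, by tameness, does not contain it. So it lies in $V_\Delta$. The group $MV_\Delta$ has no 3-cycle inside $\Delta$, so $(MV_\Delta)^+\ne H$, and maximality gives $V_\Delta\le M$. Let $X$ be the projection of $M$ to $H^\circ$. Then
$$M=\{(\delta,x):x\in X,\ \delta V_\Delta=\theta(x)\}$$
for a homomorphism $\theta\colon X\to\operatorname{Sym}(\Delta)/V_\Delta$. The tame group $\operatorname{Sym}(\Delta)\times X^+$ strictly contains $M$, so $X^+=H^\circ$.

Let $U$ be the union of the large components $\Gamma$ of $X$ with $\theta(\operatorname{Alt}(\Gamma))\ne1$. It is invariant under $X$ and hence under $H$.

*If $d\ge5$,* each such $\theta(\operatorname{Alt}(\Gamma))$ is subnormal in a giant and generated by elements of order three, so it equals $\operatorname{Alt}(\Delta)$. These images commute with each other. Hence $U$ is empty or a single component of size $d$.

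*If $d\le4$,* then $\theta$ maps into $S_3$. Each component $\Gamma\subseteq U$ therefore has size three or four, and $\theta$ maps $\operatorname{Alt}(\Gamma)/V_\Gamma$ isomorphically onto $A_3$. An element $x\in X$ that preserves $\Gamma$ inverts this quotient exactly if it is odd on $\Gamma$. So the parity of $x$ on $\Gamma$ equals that of $\theta(x)$.

Let $V$ be the product of the groups $V_\Gamma$ over all components of $H$ in $\Delta\cup U$. In both cases, $V\le M$ and $V\trianglelefteq H$. Write $V=\prod_OV_O$, where $O$ runs over the $H$-orbits in $\Delta\cup U$ whose components have size four.

We claim that each $M_j\cap V$ is a product of some of the $V_O$. This is clear if $V\le M_j$. Otherwise $(M_jV)^+=H$, so $M_jV$ has the same components as $H$ and permutes them in the same way. It also normalises $M_j\cap V$. If an element of $M_j\cap V$ is non-trivial on $\Gamma\subseteq O$, its commutators with $\operatorname{Alt}(\Gamma)$ generate $V_\Gamma$, and conjugation yields $V_O$.

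Let $I$ consist of $i$ and, for each $O$, of one index $j$ with $V_O\not\le M_j$, if there is one. With $M_I=\bigcap_{l\in I}M_l$, we obtain
$$V\cap M_I\le M_j\quad\text{for all }j.\tag{1}$$

**Step 4: The cost of a link.** Put $u=|\Delta\cup U|$ and $\bar X=X^U/V^U$. We show that
$$|I|\le u/2\qquad\text{and}\qquad|I|+\mu(\bar X)\le F_2(u).\tag{2}$$
The first inequality holds because $d\ge3$ and each index other than $i$ belongs to its own orbit with at least four points. For $d\ge5$, the second reads $1\le F_2(d)$ or follows from $1+(d-1)\le F_2(2d)$.

Let $d\le4$. By the parity statement in Step 3, the subgroup of $\bar X$ that preserves all components has a subgroup of index at most two inside a power of $\mathbb Z_3$, with one coordinate per component. The action on the $t$ components of an orbit adds at most $t-1$ to $\mu$. So $\mu(\bar X)\le1+\sum(2t-1)$, where the sum runs over the orbits in $U$.

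Charge an orbit in $\Delta\cup U$ with $t$ components $2t-1$ if they have size three, and $2t$ if they have size four. The charge of $\Delta$ pays for the index $i$. Thus $|I|+\mu(\bar X)$ is at most the total charge, plus one if $U\ne\emptyset$.

For $U=\emptyset$, this gives $1\le F_2(3)$ or $2\le F_2(4)$. Otherwise there are at least two orbits. Each is charged at most two thirds of its size, minus $1$ for components of size three and minus $2/3$ for components of size four. If only size four occurs, then $u$ is even and the total is below $2u/3=F_2(u)$. If size three occurs, the total is at most $2u/3-5/3+1\le F_2(u)$. This proves (2).

**Step 5: Eliminating a link.** If $|I|\ge m$, then $m\le n/2$ by (2). Otherwise translate the family so that $\bigcap_{l\in I}C_l=M_I$, and consider the images in $M/V$ of the cosets $C_j\cap M_I$ with $j\notin I$.

These images form a critical family. The witnesses carry over. If elements $x_j\in C_j\cap M_I$ had a common image, they would differ by elements of $V\cap M_I$. By (1), each of them would lie in all original cosets.

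The group $M/V$ embeds in $(W\times\bar X)\times\operatorname{Sym}(\Omega')$, where $\Omega'=\Omega\setminus(\Delta\cup U)$. We check that the image of every tame $Z\le M$ is tame. Suppose that it contains $\operatorname{Alt}(\Gamma)$ with $\Gamma\subseteq\Omega'$ and $|\Gamma|>r$. Then $\Gamma$ lies in a large component of $X$ outside $U$, so each 3-cycle $c$ on $\Gamma$ lies in $\ker\theta\le M$. Hence $cv\in Z$ for some $v\in V$, and $c^2=(cv)^2\in Z$. So $Z$ contains $\operatorname{Alt}(\Gamma)$ and therefore $\operatorname{Sym}(\Gamma)$, as does its image.

The induction hypothesis now gives
$$m-|I|\le\max\{\mu(W)+\mu(\bar X)+F(n-u),\ (n-u)/2+2\},$$
and (2) completes the proof. ∎

*Proof of Theorem 1.* Take two factors that are not exchangeable and a minimal set of buckets without a common rearrangement. It is a single bucket, or its sets $C_b$ form a critical family with $m+1$ members. By Proposition 2, Theorem 3 applies with $W=1$, so
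$$m\le\max\{\lfloor F(n)\rfloor,\ \lfloor n/2\rfloor+2\}.$$
For $n\ge12$, we have $\lfloor F(n)\rfloor\ge\lfloor n/2\rfloor+\lfloor n/6\rfloor\ge\lfloor n/2\rfloor+2$. Hence $h(n,r)\le\lfloor F(n)\rfloor+1$, which matches Proposition 1. ∎

## 5 Conclusion

For $n\ge12$ arguments, we have determined how many buckets may be needed to show that two factors are not exchangeable. The number is about $(1-1/r)n$ for $r\ge3$, although the number of buckets grows like $n^{r-1}$. Boolean factors need about $2n/3$ buckets, the same as ternary factors up to at most one bucket. For $n\le11$, our proof gives $h(n,r)\le\max\{\lfloor F(n)\rfloor+1,\lfloor n/2\rfloor+3\}$, and we leave the exact values open.

## Appendix A: Missing Proofs

We first bound the contribution of abelian layers.

**Lemma 4.** *Let a finite group $P$ act linearly on $E=E_1\oplus\dots\oplus E_t$ over $\mathbb F_p$, permuting the summands transitively, and let $\dim E_i=f$. Suppose that $E$ has $s$ independent submodules.*

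1. *$E$ has a semisimple section of length $s$.*
2. *If $g\in P$ has $c$ cycles on the summands, every section on which $g$ acts trivially has dimension at most $fc$.*
3. *If $p=2$, then $s\le f\lceil t/2\rceil$.*

*Proof.* (1) Let $L$ be the sum of the submodules. For each $j$, choose a maximal submodule $L^j$ of $L$ that contains all of them except the $j$-th. Then $L$ maps onto $\bigoplus_jL/L^j$.

(2) View $E$ as a module over the principal ideal domain $\mathbb F_p[z]$, with $z$ acting as $g$. It is generated by $fc$ elements, and hence so is every section.

(3) Let $t$ be even, and let $D$ be a Sylow 2-subgroup. As $D$ fixes a non-zero vector in every irreducible module, (1) gives a $D$-trivial section of dimension at least $s$. Every $D$-orbit on the summands has even length, so some element of $D$ has no fixed point on it. By (2), each orbit accounts for at most half of its dimension in that section. Thus $s\le ft/2$.

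Let $t>1$ be odd, let $q$ be its largest prime divisor, and let $D$ be a Sylow $q$-subgroup. Then $E$ is semisimple over $D$, and $s$ is at most its length. If $q\ge5$, the fixed space has dimension at most $ft/5$, and all other constituents have dimension at least three. So $s\le7ft/15$. If $q=3$, then $D$ is transitive on the summands, and $s\le f+(ft-f)/2$. The case $t=1$ is trivial. ∎

*Proof of Theorem 2.* We use induction on $d$. Primitive groups are covered by Lemma 5 below. Otherwise choose a system of $t\ge2$ minimal blocks of size $a\ge2$. Let $Q$ be the group induced on the blocks, $B$ the kernel, and $R$ the primitive group induced on a block $\Gamma$ by its stabiliser.

By Lemma 2, the size of a given family splits as $s=s_Q+s_B$. Here $s_Q\le t-1$, and by induction $s_Q\le t/2+1$ if $Q$ is not a giant. The family of size $s_B$ lies in $B$ and $K$-generates $P$ for a group $K$ that is transitive on the blocks. It generates a group $L\trianglelefteq P$, and $X=L^\Gamma$ is normal in $R$. We may assume $X\ne1$, as otherwise $s_B=0$.

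Apply Lemma 2 to $L$ and its successive kernels on the blocks. The first layer comes from a subfamily that generates a group $J$ with $J^\Gamma=X$. Its members are normalised by the stabiliser of $\Gamma$ in $K$, and together with this stabiliser they induce $R$. So the first layer contributes at most $\sigma(R)$. As $J$ is $K$-invariant, it induces the same group as $L$ on every block. The family of each later layer thus consists of normal subgroups of a copy of $X$. Hence
$$s\le(t-1)+\sigma(R)+(t-1)\beta(X).\tag{3}$$

**Case 1: $R$ is not a giant.** By (3) and Lemma 5, $s\le(t-1)a/2+a/2+1=d/2+1$.

**Case 2: $a\ge4$ and $X$ is a giant.** The normal subgroups of $X$ form a chain, so $\beta(X)=1$. Then (3) gives Whiston's bound $s\le a+2t-3$. This is at most $at/2+1$, because $(a-4)(t-2)\ge0$.

**Case 3: $a=4$ and $X$ is the Klein four-group.** Lemma 4 gives $s\le t-1+2\lceil t/2\rceil\le d/2$.

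**Case 4: $a=2$.** The family in $B$ consists of submodules of $\mathbb F_2^t$, so $s_B\le\lceil t/2\rceil$. If $Q$ is not a giant, $s\le\lfloor t/2\rfloor+1+\lceil t/2\rceil=t+1$. If $Q$ is a giant, then $s_B\le2$, since for $t\ge5$ the only non-zero proper submodules are the constant vectors and the vectors of even weight. Again $s\le t+1$.

**Case 5: $a=3$.** Split $s_B=s'+s''$ into the contributions of $B/(B\cap A_3^t)$ and $B\cap A_3^t$. Let $e$ be the number of distinct sign characters of $B$ on the blocks. Equality of characters defines a $Q$-invariant partition of the blocks into $e$ classes.

The first layer embeds in $\mathbb F_2^e$, so $s'\le\lceil e/2\rceil$. The module $E=A_3^t\cong\mathbb F_3^t$ is the sum of $e$ eigenspaces of $B$, which $P$ permutes transitively. A submodule is determined by its intersection with one of them, so $s''\le t/e$.

Suppose that $Q$ is a giant, so that $e\in\{1,t\}$. If $e=t$, then $s'\le2$ as in Case 4, and $s\le t+2\le3t/2+1$. If $e=1$, choose an element of odd order in $P$ with at most two cycles on the blocks. It acts trivially on all one-dimensional $\mathbb F_3$-modules. By Lemma 4, the semisimple section of length $s''$ has at most two such constituents. So $s''\le t/2+1$ and $s\le3t/2+1$.

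Suppose that $Q$ is not a giant, so that $t\ge4$ and $s_Q\le t/2+1$. Then $s'+s''\le t$ unless $e=1$ and $s''=t$. In that case $E$ is a sum of one-dimensional modules, so $P$ acts on it as an abelian group. Then $Q$ is abelian of order $t$, and $s\le\log_2t+1+t\le3t/2+1$. ∎

## Appendix B: Primitive Groups

We use three published results on a primitive group $R$ of degree $d$.

- The composition length of $R$ is at most $\frac83\log_2d-\frac43$ (Glasby et al. 2018, Theorem 1.3).
- Either $A_k^e\le R\le S_k\wr S_e$ with $d=\binom kl^e$, or $R$ is a 4-transitive Mathieu group, or $|R|<d^{1+\lfloor\log_2d\rfloor}$ (Maróti 2002, Theorem 1.1).
- The primitive groups of degree below 90 are listed by Dixon and Mortimer (1996, Appendix B). Orders and maximal subgroups are those of Conway et al. (1985).

**Lemma 5.** *Let $R$ be primitive of degree $d$ and not a giant. Then $\sigma(R)\le d/2+1$, and $\beta(X)\le d/2-1$ for every $X\trianglelefteq R$.*

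*Proof.* Note that $d\ge5$. Let $\lambda(G)$ be the number of prime factors of $|G|$, counted with multiplicity. Besides Proposition 3 and subadditivity, we use that $\mu(G)\le\lambda(G)$ and that $\mu(G)\le1+\max\mu(M)$, where $M$ runs over the maximal subgroups. For a $p$-group, $\mu$ is the largest minimal number of generators of a subgroup.

*The bound on $\sigma$.* In Maróti's first case, $R$ embeds in $S_{ke}$ and $\mu(R)\le ke-1\le d/2+1$. In his third case and for $d\ge90$, we have $\mu(R)\le(1+\lfloor\log_2d\rfloor)\log_2d\le d/2+1$.

So let $d\le89$. Groups of product type embed in $S_{2k}$ with $d=k^2$ and are covered by the first estimate. Groups of diagonal type have $d=60$ and $\lambda\le10$.

If $R$ is affine with $d=p^f$, the translations form an irreducible module, so $\sigma(R)\le1+\mu(\mathrm{GL}_f(p))$. The last term is at most $\log_2(p-1)$ for $f=1$. It is at most $4,4,6$ for the groups $L_3(2)$, $2.S_4$, $A_8$ that arise for $d=8,9,16$. For $d=25,27,32,49,64,81$, it is at most $\lambda=7,9,15,8,23,17$. All these values are at most $d/2$.

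If $R$ is almost simple and $25\le d\le89$, the list shows that $\lambda(R)$ is at most $12,15,16,23$ for $d$ up to $27,39,62,89$, respectively. These values are attained by $U_4(2).2$, $\mathrm{Sp}_6(2)$, $\mathrm{PGL}_4(3)$, and $L_6(2)$. So $\lambda(R)\le d/2+1$. The table covers the almost simple groups with $d\le24$.

| $d$ | $R$ embeds in | $\mu\le$ | Reason, or maximal subgroups used |
|---|---|---|---|
| 6 | $S_5$ | 4 | Proposition 3 |
| 7 | $L_3(2)$ | 4 | $S_4$, $7{:}3$ |
| 8 | $L_3(2).2$ | 5 | subadditivity |
| 9 | $L_2(8).3$ | 5 | $2^3{:}7$, $D_{18}$, $D_{14}$ in $L_2(8)$, each with $\mu\le3$ |
| 10 | $S_6.2$ | 6 | subadditivity |
| 11 | $M_{11}$ | 6 | $A_6.2$, $L_2(11)$, $3^2{:}SD_{16}$, $S_5$, $2.S_4$ |
| 12 | $\mathrm{PGL}_2(11)$, $M_{12}$ | 7 | $\lambda$; and $M_{11}$, $S_6.2$, $L_2(11)$, $3^2{:}2.S_4$, $2\times S_5$, $2^{1+4}{:}S_3$, $4^2{:}D_{12}$, $A_4\times S_3$ |
| 13 | $L_3(3)$ | 7 | $3^2{:}2.S_4$, $13{:}3$, $S_4$ |
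| 14, 15 | $\mathrm{PGL}_2(13)$, $A_8$ | 6 | $\lambda$; Proposition 3 |
| 17, 18, 20 | $\mathrm{P\Gamma L}_2(d-1)$ | 9 | $\lambda$ |
| 21 | $L_3(2).2$, $S_7$, $L_3(4).S_3$ | 11 | $L_3(4)$ has $\lambda=10$ and no subgroup of prime index |
| 22 | $M_{22}.2$ | 12 | $M_{22}$ has $\lambda=12$ and no subgroup of prime index |
| 23 | $M_{23}$ | 12 | $\lambda=13$, and only $M_{22}$ has prime index |
| 24 | $\mathrm{PGL}_2(23)$, $M_{24}$ | 13 | $\lambda$; and $M_{23}$, $M_{22}.2$, $2^4{:}A_8$, $M_{12}.2$, $2^6{:}3.S_6$, $L_3(4).S_3$, $2^6{:}(L_3(2)\times S_3)$, $L_2(23)$, $L_2(7)$ |

*The bound on $\beta$.* We may assume $X\ne1$. The partial products of independent normal subgroups form a strict chain, so $\beta(X)$ is at most the composition length of $R$. This is at most $d/2-1$ for $d\ge24$.

Let $d\le23$, and suppose that $R$ is almost simple or of prime degree. Every non-trivial normal subgroup of $X$ contains the socle $T$ of $R$, so $\beta(X)\le\max\{1,\mu(X/T)\}$. Here $X/T$ has order at most six or is cyclic of order dividing $d-1$. Thus $\beta(X)=1$ for $d=5$ and $\beta(X)\le2$ otherwise.

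It remains to treat affine groups with $d\in\{8,9,16\}$, where $X=T\rtimes X_0$. By Clifford's theorem, $T$ is a sum of $\ell$ irreducible $X_0$-modules of equal dimension, and Lemma 2 gives $\beta(X)\le\ell+\beta(X_0)$.

- For $d=8$, either $X_0=1$, or $\ell=1$ and $X_0$ is $\mathbb Z_7$, $7{:}3$, or $L_3(2)$. So $\beta(X)\le3$.
- For $d=9$ and $\ell=1$, the group $X_0$ lies in $SD_{16}$ or contains $\mathrm{SL}_2(3)$, so $\beta(X)\le3$. For $\ell=2$, the group $X$ is a subdirect product of two groups, each $\mathbb Z_3$ or $S_3$, so $\beta(X)\le2$.
- For $d=16$, we have $X_0=1$, or $\ell=2$ and $X_0\le S_3\times S_3$, or $\ell=1$ and $X_0\le A_8$. So $\beta(X)\le7$. ∎
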